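# The Number of Sigmoidal Nodes Needed for a Decision Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of nodes with which a single hidden layer can implement a decision region is controlled by the boundary of the region. If the boundary meets $B$ cubes of side $\delta$, then $B$ nodes, up to logarithmic factors, classify every point at distance at least $\delta$ from it. This holds for every region and every bounded sigmoidal function. For the logistic function $O(B)$ nodes suffice, and that order is exact. A region in $\mathbb R^n$ with piecewise $C^s$ boundary is classified, outside a set of measure $\varepsilon$, by $O(\varepsilon^{-(n-1)/s})$ logistic nodes. This exponent is optimal and equals the one known for networks with several hidden layers. For smooth boundaries and $n\ge3$, the best exponent valid for all sigmoidal functions is $\max\{1,(n-1)/s\}$.

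**Key words.** Neural networks, Decision regions, Degree of approximation.

## 1. Introduction

A network with one hidden layer of $N$ nodes computes a sum

$$G(x)=\sum_{j=1}^N\alpha_j\,\sigma(y_j^Tx+\theta_j),\qquad x\in\mathbb R^n. \tag{1}$$

We call $\sigma$ *sigmoidal* if it is bounded and has limits $0$ at $-\infty$ and $1$ at $+\infty$. The main examples are the logistic function $1/(1+e^{-t})$ and the hard limiter, which is the indicator of $[0,\infty)$.

Cybenko [C] proved that such sums approximate every decision region in the unit cube. He closed by asking how many terms are needed, and which properties of the target determine that number. We study these questions for decision regions in a fixed dimension $n\ge2$.

Suppose the region is $\{f>0\}$, where $f$ has $s$ derivatives and its gradient does not vanish on the boundary. The usual approach is to approximate $f$ within $\varepsilon$ on the whole cube. This takes $O(\varepsilon^{-n/s})$ nodes for smooth $\sigma$ [M]. See [P], [DHP], [Wa] for related results and other activation functions.

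The boundary itself is described by only about $\varepsilon^{-(n-1)/s}$ numbers. Petersen and Voigtlaender [PV] attain this smaller count with several hidden layers; see also [KOK] and [CPV]. Similarly, Nakada and Imaizumi [NI] show that deep networks approximate functions on a set of box dimension $d$ at a rate governed by $d$. These constructions use the additional layers to confine a computation to part of the domain. If the boundary is a single graph, one layer suffices, by [M] applied in $n-1$ variables. For general regions we know of no corresponding result.

The difficulty is that a node is not local. A node placed to correct one piece of the boundary acts along an entire hyperplane. We show that this interference costs only a logarithm. The main result, Theorem 1, allows the required accuracy to vary from place to place, and charges at each scale only for the cubes where that scale is needed.

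The proof writes a function as an integral of thin slabs, as in [CD] and [Ca], and samples the integral, as in [B]. We discard small coefficients and sample the rest in proportion to their *squares*. This device comes from matrix sparsification [AM]; see [DT] for related trigonometric estimates. The sampling error is then corrected at the next scale, but only where more accuracy is required. Repeated correction of a sampling error also appears in [G].

Section 2 proves the approximation theorem. Section 3 applies it to decision regions and gives lower bounds. Section 4 obtains stronger results for the logistic function by a different method, and Section 5 summarizes.

## 2. Main Results

Let $I_n=[0,1]^n$ and $\Omega=[-2,3]^n$, and let $m$ be Lebesgue measure. Divide $I_n$ into closed dyadic cubes of side $2^{-k}$, and let $B_k(X)$ be the number of them that meet $X$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $n$, $\sigma$ and the smoothness parameters.

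**Definition.** Let $s>0$ and let $p$ be the largest integer below $s$. A function on $\mathbb R^n$ is *$s$-smooth* if its derivatives of order at most $p$ are bounded by $1$, and those of order $p$ are Hölder continuous with exponent $s-p$ and constant $1$.

**Theorem 1.** *Let $\sigma$ be any sigmoidal function and let $f$ be $s$-smooth. Let $I_n=X_0\supset X_1\supset\dots\supset X_K$ be arbitrary sets. There is a sum $G$ of the form (1) such that*

$$|f-G|\le C_*2^{-ks}\quad\text{on }X_k,\qquad k=0,\dots,K,$$

*and*

$$N\le C(K+1)\sum_{k=0}^K B_k(X_k)\,2^{(K-k)s}(K-k+1)^2. \tag{2}$$

*The constants $C_*$ and $C$ depend only on $n$, $s$ and $\sigma$.*

If $B_k(X_k)=O(2^{kd})$ with $d>s$, the right side of (2) is $O(K2^{Kd})$. In particular, on any set $X$ with $B_k(X)=O(2^{kd})$, accuracy $\varepsilon$ takes $O(\varepsilon^{-d/s}\log(1/\varepsilon))$ nodes.

Fix an integer $r\ge0$ and write

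$$\|g\|_{h,E}=\max_{|\beta|\le r}\;h^{|\beta|}\sup_E|\partial^\beta g|.$$

We omit $E$ when it is $\mathbb R^n$. Let $\Phi$ be a real Schwartz function with $\hat\Phi=1$ for $|\xi|\le1$ and $\hat\Phi=0$ for $|\xi|\ge2$. Put $\Phi_h(x)=h^{-n}\Phi(x/h)$. Let $\psi$ be a smooth even function on $\mathbb R$ that decreases strictly from $1$ to $0$ on $[0,\frac12]$ and vanishes beyond. Note that $\hat\psi(t)\ge\cos(1)\int\psi>0$ for $|t|\le2$.

**Lemma 1.** *Let $0<h\le1$, $\eta>0$ and $B\ge1$. Let $q$ be a positive integer and put $\Lambda=\log(3qB/h)$. Suppose that $u\in L^1\cap L^2(\mathbb R^n)$ is real, that $\hat u$ vanishes for $|\xi|\ge2/h$, and that $\|u\|_2^2\le B\eta^2h^n$. Then:*

(a) *There is a function*
$$A(x)=\sum_{j=1}^Ma_j\,\psi\!\left(\frac{w_j^Tx-b_j}{h}\right),\qquad M\le CB\Lambda,\quad |a_j|\le C\eta,$$
*with $\|u-A\|_{h,\Omega}\le\eta$.*

(b) *For this $A$ there is a sum $G$ of the form (1), with at most $2qM$ nodes, such that $|A-G|\le C\eta/q$ on $\Omega$.*

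The two errors play different roles. The error in (a) is smooth and can be corrected later. The error in (b) need not be smooth, but its cost is only linear in $q$.

**Proof of Theorem 1.** Take $r>s$. We use the stages $k=0,a,2a,\dots$ not exceeding $K$, where the integer $a\ge1$ is chosen below. At stage $k$ write $h=2^{-k}$ and $h'=2^{-a}h$, and let $U_k$ be the open $2h$-neighborhood of $X_k$. We construct smooth functions $A_k$ so that the residuals

$$g_k=f*\Phi_h-\sum_{j<k}A_j$$

satisfy

$$\|g_k\|_{h,U_k}\le Eh^s \tag{3}$$

for a constant $E$. For $k=0$ this holds if $E$ is large.

All moments of $\Phi$ of positive order vanish. Taylor's formula therefore gives $|f-f*\Phi_h|\le Ch^s$, and also

$$\|v-v*\Phi_{h'}\|_{h'}\le C2^{-ar}\|v\|_h\qquad(v\in C^r). \tag{4}$$

Bernstein's inequality for band-limited functions gives

$$\|f*\Phi_{h'}-f*\Phi_h\|_{h'}\le Ch^s. \tag{5}$$

The constants in (4) and (5) do not depend on $a$.

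Assume (3). If $X_k$ is empty, set $A_k=G_k=0$. Otherwise choose a smooth $\chi$ supported in $U_k$, equal to $1$ on the $h$-neighborhood of $X_k$, with $\|\chi\|_h\le C$. Put

$$v=\chi g_k,\qquad u=v*\Phi_{h'},\qquad \eta=\tfrac14E(h')^s.$$

Then $\|v\|_h\le CEh^s$. Since $m(U_k)\le CB_k(X_k)h^n$, we have

$$\|u\|_2^2\le C_aB_k(X_k)\,\eta^2(h')^n,$$

where $C_a$ may depend on $a$. Apply Lemma 1 at scale $h'$ with

$$q=q_k=\lceil2^{(K-k)s}(K-k+1)^2\rceil,$$

and call the resulting functions $A_k$ and $G_k$.

If $k+a\le K$, then $\chi=1$ on $U_{k+a}$, and there

$$g_{k+a}=(v-u)+(u-A_k)+(f*\Phi_{h'}-f*\Phi_h).$$

By (4) and (5),

$$\|g_{k+a}\|_{h',U_{k+a}}\le\left(C2^{-a(r-s)}E+\tfrac14E+C2^{as}\right)(h')^s.$$

Choose first $a$ and then $E$ so large that the bracket is at most $E$. This proves (3) at every stage.

On all of $\Omega$ we have $|A_k|\le|u|+\eta\le C2^{-ks}$. Let $x\in X_l$, and let $k$ be the last stage with $k\le l$. Then $x\in X_k$, so

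$$\Big|f(x)-\sum_jA_j(x)\Big|\le|f(x)-f*\Phi_{2^{-k}}(x)|+|g_k(x)|+\sum_{j\ge k}|A_j(x)|\le C2^{-ls}.$$

Finally put $G=\sum_kG_k$. The choice of $q_k$ gives $\sum_k|A_k-G_k|\le C2^{-Ks}$. At every stage $\Lambda\le C(K+1)$, and (2) follows. ∎

**Proof of Lemma 1.** Rescale so that $h=\eta=1$. The cube $\Omega$ becomes $\Omega/h$, and $\Lambda$ keeps its original value.

*The integral representation.* Let $dw$ be the uniform probability measure on the unit sphere. Fourier inversion in polar coordinates reads

$$u(x)=\kappa_n\iint|t|^{n-1}\hat u(tw)\,e^{itw^Tx}\,dt\,dw,$$

with $t$ ranging over $\mathbb R$. Let $F(w,\cdot)$ be the real function with Fourier transform $2\pi\kappa_n|t|^{n-1}\hat u(tw)/\hat\psi(t)$, taken to be zero for $|t|>2$. Then

$$u(x)=\iint F(w,b)\,\psi(w^Tx-b)\,db\,dw. \tag{6}$$

Since $|t|^{2(n-1)}\le C|t|^{n-1}$ for $|t|\le2$, Plancherel's theorem gives $\iint F^2\le C_1B$. We may take $C_1\ge1$.

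Let $\Gamma=\{|F|>\tau\}$. The complement of $\Gamma$ contributes at most $C\tau$ to each derivative of (6) of order at most $r$. Fix the constant $\tau$ so that this is at most $\frac12$. Put $Z=\iint_\Gamma F^2$. If $Z=0$, take $A=G=0$.

*Proof of (a).* Let $L=C_0\Lambda$, with $C_0$ large, and $M=\lceil C_1BL\rceil$. Draw $M$ independent points $(w_j,b_j)$ from $\Gamma$ with density $F^2/Z$, and set

$$a_j=\frac{Z}{M\,F(w_j,b_j)}.$$

Then $\mathbb EA$ is the part of (6) over $\Gamma$. Moreover,

$$|a_j|\le\frac1{\tau L},\qquad\sum_j|a_j|\le CB. \tag{7}$$

For a point $z$, let $S(z)$ be the sum of $a_j^2$ over those $j$ with $|w_j^Tz-b_j|\le1$. The factors $F^2$ cancel in its expectation:

$$\mathbb ES(z)=\frac ZM\iint_\Gamma\mathbf 1\{|w^Tz-b|\le1\}\,db\,dw\le\frac2L.$$

Thus for $|\beta|\le r$, the quantity $\partial^\beta A(z)$ is a sum of independent terms bounded by $C/L$, with total variance at most $C/L$. Likewise $S(z)$ has terms bounded by $C/L^2$ and variance at most $C/L^3$. By Bernstein's inequality for independent variables,

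$$\max_{|\beta|\le r}|\partial^\beta(A-\mathbb EA)(z)|\le\frac14,\qquad S(z)\le\frac3L \tag{8}$$

hold except with probability $Ce^{-cL}$.

Put $\rho=c_0/(qB)$, with $c_0$ a small constant. Take a $\rho$-net $T$ of the rescaled cube with at most $e^{C\Lambda}$ points. If $C_0$ is large, some sample satisfies (8) at every $z\in T$. Fix it. By (7), all derivatives of $A$ and $\mathbb EA$ of order at most $r+1$ are bounded by $CB$. So the first inequality in (8) extends to the whole cube with $\frac12$ in place of $\frac14$. This proves (a).

*Proof of (b).* Take independent $\zeta_j$, uniform on $(0,1)$, and put

$$Q_j(p)=\lfloor qp+\zeta_j\rfloor/q\qquad(0\le p\le1).$$

Each $Q_j$ is nondecreasing, with $Q_j(0)=0$ and $\mathbb EQ_j(p)=p$. The step function $Q_j\circ\psi$ has $2q$ jumps of size $1/q$, at distinct points.

For $z\in T$ let $p_j=\psi(w_j^Tz-b_j)$. Let $p_j^-$ and $p_j^+$ be the minimum and maximum of $\psi$ within distance $2\rho$ of $w_j^Tz-b_j$. Define

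$$Y(z)=\sum_ja_j\big(Q_j(p_j)-p_j\big),\qquad V(z)=\sum_j|a_j|\big(Q_j(p_j^+)-Q_j(p_j^-)\big).$$

For small $c_0$ we have $p_j^+-p_j^-\le1/q$, and $\mathbb EV(z)\le CB\rho\le1/q$. Only the indices counted in $S(z)$ contribute to either sum, and the $j$th term ranges over an interval of length $|a_j|/q$. Hoeffding's inequality and (8) give

$$|Y(z)|\le1/q,\qquad V(z)\le2/q$$

except with probability $3e^{-2L/3}$. Fix $\zeta_j$ for which both bounds hold throughout $T$.

In $\sum_ja_jQ_j(\psi(w_j^Tx-b_j))$, replace each unit step at a point $t_0$ by $\sigma(\lambda(t-t_0))$. This gives a sum $G$ with $2qM$ nodes. Choose $\rho'\le\rho$ smaller than half the distance between any two jumps of the same $Q_j\circ\psi$.

Let $|x-z|\le\rho$ with $z\in T$. As $\lambda\to\infty$, the replacement changes the $j$th term at $x$ by $o(1)$, uniformly, unless $w_j^Tx-b_j$ is at distance less than $\rho'$ from a jump. In that case the change is at most $(1+\sup|\sigma|)|a_j|/q+o(1)$, and also $Q_j(p_j^+)-Q_j(p_j^-)\ge1/q$. Hence

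$$|G(x)-A(x)|\le(2+\sup|\sigma|)V(z)+|Y(z)|+|A(z)-A(x)|+o(1).$$

For large $\lambda$ this is at most $C/q$. ∎

## 3. Application to Decision Regions

We begin with regions on which no regularity is imposed.

**Theorem 2.** *Let $\sigma$ be any sigmoidal function, let $D\subset I_n$ be nonempty and measurable, and let $0<\varepsilon,\delta<\frac12$. There is a sum $G$ of the form (1) such that*

$$|G(x)-\mathbf 1_D(x)|\le\varepsilon\qquad\text{for all }x\in I_n\text{ with }\operatorname{dist}(x,\partial D)\ge\delta,$$

*and*

$$N\le C\varepsilon^{-2}\log\frac1{\varepsilon\delta}\;\Big(\sum_{k\ge0,\;2^{-k}\ge\delta}B_k(\partial D)^{1/3}\Big)^3.$$

For classification take $\varepsilon=\frac14$ and compare $G$ with $\frac12$. If $B$ is the largest of the numbers $B_k(\partial D)$ in the sum, then $N\le CB\log^4(1/\delta)$. If $B_k(\partial D)=O(2^{kd})$ with $d>0$, then $N=O(\delta^{-d}\log(1/\delta))$.

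**Proof.** Write $B_k=B_k(\partial D)$, $\Delta(x)=\operatorname{dist}(x,\partial D)$ and $f_k=\mathbf 1_D*\Phi_{2^{-k}}$. The function $\mathbf 1_D$ is constant on the open ball of radius $\Delta(x)$ about $x$. Therefore

$$|f_k(x)-\mathbf 1_D(x)|\le C(1+2^k\Delta(x))^{-n}. \tag{9}$$

Let $K_0$ be the largest integer with $2^{-K_0}\ge\delta$. The choice of $\Phi$ also allows any fixed exponent in (9), but to keep the last scale independent of $\varepsilon$ we first mollify. Let $g$ be the convolution of $\mathbf 1_D$ with a fixed smooth probability density rescaled to have support in the open ball of radius $\delta$. Then $g=\mathbf 1_D$ wherever $\Delta\ge\delta$. Put

$$u_0=g*\Phi_1,\qquad u_k=g*(\Phi_{2^{-k}}-\Phi_{2^{1-k}})\quad(k\ge1).$$

The square of the right side of (9) is at most $C\sum_z(1+2^k|x-z|)^{-2n}$, where $z$ runs over the centers of the $B_k$ boundary cubes. Mollification does not increase $L^2$ norms, and $B_{k-1}\le B_k$. Hence

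$$2^{kn}\|u_k\|_2^2\le CB_k\qquad(k\le K_0).$$

For $k>K_0$ the Fourier transform of the mollifier is $O(2^{-p(k-K_0)})$ on the spectrum of $u_k$, for every $p$. Since $B_k\le2^{n(k-K_0)}B_{K_0}$, we obtain

$$2^{kn}\|u_k\|_2^2\le C2^{-(k-K_0)}B_{K_0}\qquad(k>K_0).$$

Denote the right sides of these two bounds by $b_k$. Then $H=\sum_kb_k^{1/3}\le C\sum_{k\le K_0}B_k^{1/3}$.

As $|\nabla g|\le C/\delta$, there is $K\le C\log(1/\varepsilon\delta)$ with $|g-\sum_{k\le K}u_k|\le\varepsilon/2$. Put $\eta_k=c\varepsilon b_k^{1/3}/H$. If $b_k<\eta_k^2$, then $|u_k|\le C\eta_k$ by Fourier inversion and Cauchy–Schwarz, and we omit $u_k$. Otherwise apply Lemma 1 with $r=0$, $q=1$, $\eta=\eta_k$ and $B=b_k/\eta_k^2$.

For small $c$ the errors add up to at most $\varepsilon/2$. The number of nodes is at most $C\log(1/\varepsilon\delta)\sum_kb_k/\eta_k^2$, and the last sum is at most $C\varepsilon^{-2}H^3$. ∎

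Smoothness of the boundary reduces the count further.

**Definition.** Let $s>1$ and $\gamma>0$. An $s$-smooth $f$ is *regular* if $|f|+|\nabla f|\ge\gamma$ on $I_n$. We then call $P=\{x\in I_n:f(x)>0\}$ a *$C^s$ region*. The *error* of $G$ on a region $P$ is the measure of the set of $x\in I_n$ for which exactly one of $G(x)>0$ and $x\in P$ holds.

Constants may now also depend on $\gamma$. For regular $f$ and each fixed $R$,

$$m\{x\in I_n:|f|\le t\}\le Ct,\qquad B_k(\{|f|\le R2^{-k}\})\le C_R2^{k(n-1)}. \tag{10}$$

To see this, divide $I_n$ into boundedly many cubes, on each of which either $f$ or one of its first partial derivatives is bounded away from zero. On cubes of the second kind, estimate along lines parallel to that coordinate axis.

**Theorem 3.** *Let $\sigma$ be any sigmoidal function, let $P$ be a $C^s$ region, and let $0<\varepsilon<\frac12$. There is a sum of the form (1) with error at most $\varepsilon$ on $P$ and*

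$$N\le\begin{cases}C\varepsilon^{-(n-1)/s}\log(1/\varepsilon)&\text{if }s<n-1,\\ C\varepsilon^{-1}\log^4(1/\varepsilon)&\text{if }s\ge n-1.\end{cases}$$

**Proof.** If $s>n-1$, a constant multiple of $f$ is $(n-1)$-smooth and still satisfies (10). So assume $1\le s\le n-1$. Apply Theorem 1 with

$$X_k=\{x\in I_n:|f(x)|\le C_*2^{-(k-1)s}\},\qquad1\le k\le K.$$

On $X_k\setminus X_{k+1}$ we have $|f|>C_*2^{-ks}\ge|f-G|$. Thus $G$ and $f$ have the same sign outside $X_K$.

By (10), $m(X_K)\le C2^{-Ks}$ and $B_k(X_k)\le C2^{k(n-1)}$. Take the least $K\ge1$ with $C2^{-Ks}\le\varepsilon$ and sum (2). ∎

We next show that these exponents cannot be lowered. The counting method is that of Maiorov and Meir [MM].

**Lemma 2.** *Let $\sigma$ be the logistic function or the hard limiter. As $G$ ranges over the sums with $N$ nodes, the sets $\{G>0\}$ cut out at most $(CNM)^{CN}$ subsets of the grid $\{0,\dots,M-1\}^n$.*

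**Proof.** We use Warren's theorem [W] in the form given in [GJ]. It implies that $S$ real polynomials of degree at most $p$ in $v$ variables have at most $(8epS)^v$ sign vectors.

For the logistic function, take as variables the $\alpha_j$ and the exponentials of the $\theta_j$ and of the coordinates of the $y_j$. At a grid point, clearing positive denominators turns $G$ into a polynomial of degree at most $1+nNM$ in $(n+2)N$ variables.

For the hard limiter, apply the theorem first to the $NM^n$ expressions $y_j^Tx+\theta_j$. For each resulting pattern, apply it again to the $M^n$ values of $G$, which are linear in the $\alpha_j$. ∎

The class of sums (1) is invariant under affine changes of variable. All translated and scaled copies of the grid therefore give the same family of patterns.

**Theorem 4.** *Let $\sigma$ be the logistic function or the hard limiter, with no restriction on the weights. Let $\gamma$ be a sufficiently small constant, and let $\varepsilon$ and $\delta$ be small.*

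(a) *Some $C^s$ region requires $N\ge c\,\varepsilon^{-(n-1)/s}/\log(1/\varepsilon)$ nodes for error $\varepsilon$.*

(b) *For the hard limiter and $n\ge3$, a ball requires $N\ge c/\varepsilon$ nodes for error $\varepsilon$.*

(c) *Fix $d<n$. Let $\delta=2^{-k}$, and let $B$ be an integer with $1\le B\le\delta^{-d}$. Some $D$ with $B_k(\partial D)\le CB$ requires $N\ge c_dB$ nodes to classify all points at distance at least $\delta$ from $\partial D$.*

**Proof.** (a) Write $x=(x',x_n)$. Fix a nonzero smooth $\varphi$ supported in $(0,1)^{n-1}$ with $0\le\varphi\le\frac12$. Let $i$ range over $\{0,\dots,M-1\}^{n-1}$ and put $S=M^{n-1}$. For $\omega\in\{0,1\}^S$, the sets

$$P_\omega=\Big\{x\in I_n:\;x_n>\tfrac12+M^{-s}\sum_i\omega_i\,\varphi(Mx'-i)\Big\}$$

are $C^s$ regions with a common $\gamma$.

Let $R=\{x:\frac12<x_n<\frac12+M^{-s}\varphi(Mx')\}$. The translates $R+(i/M,0)$ are disjoint and have total measure $c_1M^{-s}$. The $i$th lies inside $P_\omega$ if $\omega_i=0$ and outside it otherwise.

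Choose the largest $M$ with $\varepsilon\le c_1M^{-s}/4$. If $G$ has error at most $\varepsilon$ on $P_\omega$, then for some $z\in R$ it misclassifies at most $S/4$ of the points $z+(i/M,0)$. So if $N$ nodes suffice for every $\omega$, the Hamming balls of radius $S/4$ about the patterns of Lemma 2 cover $\{0,1\}^S$. Each ball contains a fraction at most $e^{-S/8}$ of that set. Hence $CN\log(CNM)\ge S/8$, which gives (a).

(b) Put the origin at the center of the cube and take the ball of radius $\frac14$. For a unit vector $\omega$ and $0<t<\frac18$, consider the two points $(\frac14\pm t)\omega$. A node with hyperplane $w^Tx=b$, $|w|=1$, distinguishes them only if $|w^T\omega/4-b|\le t$. For uniform $\omega$ this has probability at most $Ct$, because $w^T\omega$ has a bounded density when $n\ge3$.

So for $t\le c/N$ and at least half of all $\omega$, the sum $G$ takes the same value at both points and misclassifies one of them. Integration over $t$ shows that the error is at least $c/N$.

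(c) Take a grid of spacing $4\delta$ in $[\frac14,\frac34]^n$, with $M\ge c/\delta$ points on a side. Let $D$ be the union of closed balls of radius $\delta$ about $B$ of the grid points. Every grid point is at distance at least $\delta$ from $\partial D$. If $N$ nodes suffice for every such $D$, then Lemma 2 gives

$$(CNM)^{CN}\ge\binom{M^n}{B}\ge(cM^{n-d})^B.$$

Therefore $N\ge c_dB$. ∎

The argument for (a) also applies to piecewise linear networks of any fixed depth. With $W$ weights they have Vapnik–Chervonenkis dimension $O(W\log W)$ [BMM], so Sauer's lemma gives the same lower bound for $W$.

## 4. Results for the Logistic Activation Function

In this section $\sigma$ is logistic. The limitation in Theorem 4(b) then disappears, as do the logarithms in the upper bounds.

As $\theta\to-\infty$, we have $e^{-\theta}\sigma(y^Tx+\theta)\to e^{y^Tx}$ uniformly on $I_n$. So if a sum of $N$ real exponentials has no zero on a compact set, some sum (1) with $N$ nodes has the same sign there. We join such sums by making one of them dominate in each part of the domain. The same principle underlies Viro's patchworking [V] and the max-plus threshold functions of [HP].

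**Definition.** A *decision tree* is a finite binary tree with an affine function at each internal vertex and a polynomial at each leaf. A point $x$ descends according to the signs of the affine functions, and receives the sign of the polynomial at its leaf. It is *decided* if none of the functions on its path vanishes at $x$.

**Theorem 5.** (a) *Suppose a decision tree has leaf polynomials of degrees $p_1,\dots,p_L$. On any compact set of decided points, its sign is that of a sum (1) with at most $\sum_l\binom{n+p_l}{n}$ nodes. In particular, a tree with constant leaves needs one node per leaf.*

(b) *Let $D\subset I_n$ be nonempty and let $\delta=2^{-k}$. Some sum (1) with at most $CB_k(\partial D)$ nodes classifies correctly every point of $I_n$ at distance at least $\delta$ from $\partial D$.*

**Proof.** (a) In a polynomial of degree $p$, substitute $(e^{\tau x_i}-1)/\tau$ for each $x_i$. The result is a sum of at most $\binom{n+p}{n}$ exponentials, and it tends to the polynomial as $\tau\to0$. This settles the case of a single leaf.

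Let $\ell$ be the function at the root. It has no zero on the compact set, so it divides that set into two compact parts. By induction, take exponential sums $E_+$ and $E_-$ with the required signs on these parts. For large $\lambda$, the sum

$$e^{\lambda\ell}E_++e^{-\lambda\ell}E_-$$

has the required sign on both. It has at most as many terms as $E_+$ and $E_-$ together.

(b) Let $T$ be a maximal $\delta/2$-separated subset of $\{z\in\mathbb R^n:\operatorname{dist}(z,\partial D)=\delta\}$. It has at most $CB_k(\partial D)$ points. Give the points of $D$ the label $e(z)=1$ and all others the label $-1$.

Suppose $t=\operatorname{dist}(x,\partial D)\ge\delta$. Moving from $x$ toward a nearest boundary point shows that some $z\in T$ has $|x-z|\le t-\delta/2$. Every point whose label differs from that of $x$ is at distance at least $t$. So for large $\lambda$, independent of $x$, the function

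$$\sum_{z\in T}e(z)\exp(-\lambda|x-z|^2)$$

has the sign $e(x)$. Multiplication by $\exp(\lambda|x|^2)$ makes it a sum of $|T|$ exponentials. ∎

By Theorem 4(c), the order in part (b) is exact. We use part (a) to treat boundaries with edges and corners.

**Theorem 6.** *Let $s>1$ and let $f_1,\dots,f_J$ be regular $s$-smooth functions. Suppose that wherever two of them vanish in $I_n$, their gradients are linearly independent. Let $P$ be any Boolean combination of the regions $\{f_i>0\}$. Then there is a sum (1) with error at most $\varepsilon$ on $P$ and*

$$N\le C\varepsilon^{-(n-1)/s}\qquad(0<\varepsilon<1),$$

*where $C$ may depend on the $f_i$.*

**Proof.** Let $h=2^{-K}$ be small. Starting with $I_n$, subdivide each dyadic cube that meets a zero set of some $f_i$, stopping at side $h$. By (10), this gives a decision tree with $O(h^{1-n})$ leaves.

On a given leaf, call $i$ *active* if $f_i$ has a zero there. The other functions have constant sign on the leaf. For active $i$, let $p_i$ be the Taylor polynomial of $f_i$ at such a zero, of the largest degree below $s$. On the leaf we have $|f_i-p_i|\le C_0h^s$ and $|p_i|\le1$.

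Discard all points where some $|f_i|<2C_0h^s$. By (10) they have measure $O(h^s)$. At the remaining points, $p_i$ has the sign of $f_i$, and $|p_i|\ge C_0h^s$. A leaf with at most one active index can therefore be labeled by $\pm1$ or $\pm p_i$, at a cost of $O(1)$ nodes.

A leaf with two active indices $i,j$ lies in $\{|f_i|\le Ch,\ |f_j|\le Ch\}$. By compactness and the independence of the gradients, this set has measure $O(h^2)$ in $I_n$. So there are $O(h^{2-n})$ such leaves.

For these we use a variant of Newman's product [N], as in [BRS]. Choose $\kappa=O(\log(1/h))$ with $2^{-\kappa}\le C_0h^s$, and put

$$W(t)=\prod_{k=0}^{\kappa}(t+2^{-k})^2.$$

For $2^{-\kappa}\le t\le1$, every factor of $W(-t)/W(t)$ is at most $1$, and one is at most $\frac19$.

For a vector $e$ of signs of the active functions, let $\beta(e)=1$ if those signs place a point of the leaf in $P$, and $\beta(e)=-1$ otherwise. Label the leaf by

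$$\sum_e\beta(e)\prod_{i\text{ active}}W(e_ip_i)^J.$$

At a point that has not been discarded, the term with the true signs is at least $9^J$ times as large in modulus as any other. There are fewer than $2^J$ other terms, so the label has the correct sign. Its degree is $O(\log(1/h))$.

Discard also an open neighborhood of the splitting hyperplanes, of measure at most $h^s$. What remains is a compact set of decided points. Theorem 5(a) gives error $O(h^s)$ with

$$N=O\big(h^{1-n}+h^{2-n}\log^n(1/h)\big)=O(h^{1-n}).$$

Take $h$ of order $\varepsilon^{1/s}$. ∎

Without the condition on the gradients, the same proof gives $N=O(\varepsilon^{-(n-1)/s}\log^n(1/\varepsilon))$.

## 5. Summary

In a fixed dimension, the size and smoothness of the boundary determine, up to logarithms, the worst-case number of logistic nodes needed for a decision region. One hidden layer attains the exponent known for several. Every sigmoidal function attains the same exponent for boundaries of smoothness $1<s\le n-1$. Since a difference of two rectified linear units is sigmoidal, Theorems 1–3 apply to those units as well.

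Table 1 lists the results, with constant factors omitted. Lower bounds in the rows for arbitrary $\sigma$ are those for the hard limiter.

**Table 1**

| Boundary | Activation | Nodes sufficient | Nodes necessary in the worst case |
|---|---|---|---|
| Meets $B\le\delta^{-d}$ cubes of side $\delta$, $d<n$ | Arbitrary | $B\log^4(1/\delta)$ | $B$ |
| The same | Logistic | $B$ | $B$ |
| $C^s$, $1<s<n-1$ | Arbitrary | $\varepsilon^{-(n-1)/s}\log(1/\varepsilon)$ | $\varepsilon^{-(n-1)/s}/\log(1/\varepsilon)$ |
| $C^s$, $s\ge n-1\ge2$ | Arbitrary | $\varepsilon^{-1}\log^4(1/\varepsilon)$ | $\varepsilon^{-1}$ |
| Piecewise $C^s$, $s>1$ | Logistic | $\varepsilon^{-(n-1)/s}$ | $\varepsilon^{-(n-1)/s}/\log(1/\varepsilon)$ |

These results do not settle everything asked in [C]. Logarithmic gaps remain, and in the plane we have not determined the best exponent valid for all sigmoidal functions. The bounds are sharp for classes of regions; a particular region, such as a half-space, can be much cheaper. The constants depend on $n$, and the constructions of Section 4 use very large weights.
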